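\documentclass[10pt,a4paper]{article}
\usepackage[hscale=0.7,vscale=0.77]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\CC}{\mathcal{C}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\CA}{\mathrm{CA}}
\newcommand{\SA}{\mathrm{SA}}
\newcommand{\adm}{\mathrm{adm}}
\newcommand{\com}{\mathrm{com}}
\newcommand{\prf}{\mathrm{prf}}
\newcommand{\sem}{\mathrm{sem}}
\newcommand{\stb}{\mathrm{stb}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\rk}{\mathrm{rk}}

\title{Fragments of Abstract Argumentation with Few Extensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reasoning stays tractable for argumentation frameworks that are close to
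being acyclic or free of even cycles, and the algorithms rely on there
being few extensions. We ask which fragments, closed under deleting
arguments, have few extensions, and whether this property makes them
tractable.

We show that a fragment defined by finitely many forbidden induced
subframeworks has either exponentially many or at most $n^{O(\log n)}$
preferred extensions, and we characterize the two cases. If a fragment of
the second kind also excludes long ladders (half-graphs), then credulous and
skeptical acceptance are fixed-parameter tractable in the distance from it.
For fragments with few extensions whose strongly connected subframeworks
have bounded diameter we give a quasi-polynomial algorithm.

In general, however, few extensions do not give tractability. If every
induced directed cycle of a framework is a triangle, then each of its
induced subframeworks has exactly one preferred extension. We prove that,
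unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm decides
credulous acceptance or the existence of a stable extension on these
frameworks, even at bounded degree.
\end{abstract}

\section{Introduction}

In the model of \citet{Dung95}, a dispute is a directed graph of arguments
and attacks, and its outcomes are certain sets of arguments called
extensions. Deciding whether an argument lies in some extension, or in all
of them, is intractable for most semantics. \citet{OS11} proposed to
\emph{augment} a tractable fragment, that is, to solve these problems at a
cost governed by the number of arguments that must be deleted to reach the
fragment (see also \citealp{DOS12}). They showed that this works for acyclic
frameworks and for frameworks without even cycles, and that it fails for
symmetric and for bipartite frameworks. They named the search for further
fragments as a goal. Later work has made the two successful fragments more
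useful. \citet{DHKSSW22} combined them with treewidth, and \citet{GKKW24}
gave a fixed-parameter approximation for the number of deletions needed to
destroy all even cycles.

A framework in one of the two successful fragments has a single preferred
extension, whereas symmetric and bipartite frameworks can have exponentially
many. This suggests two questions about fragments that are closed under
deleting arguments. \emph{Which of them have few extensions? Are all of
those tractable?}

For symmetric frameworks without self-attacks the answers are classical,
because there the preferred extensions are the maximal independent sets of a
graph. Their number is polynomial unless the fragment contains arbitrarily
large induced matchings \citep{BY89}, and they can be listed in polynomial
time per set \citep{TIAS77}. For arbitrary frameworks there is no such
listing algorithm unless $\mathrm{P}=\mathrm{NP}$ (see \citealp{KPW17}).
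That does not settle the second question, since a hard framework with few
extensions may have subframeworks with exponentially many.

\subsection{Results}

We answer the first question, up to a logarithmic factor in the exponent,
for every fragment defined by finitely many forbidden induced subframeworks.
Either it contains arbitrarily many disjoint copies of some even cycle, or
its frameworks have at most $n^{O(\log n)}$ preferred extensions
(Theorem~\ref{thm:gap}).

We answer the second question affirmatively in two settings. For finitely
defined fragments without long ladders, few extensions imply that acceptance
is \emph{fixed-parameter tractable} in the distance from the fragment
(Theorem~\ref{thm:ladder}). For fragments in which strong connectivity
always has small witnesses, few extensions imply a quasi-polynomial
algorithm (Theorem~\ref{thm:local}).

Our main result is that the answer in general is \emph{negative}, unless
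$\mathrm{NP}=\mathrm{RP}$. A framework is acyclic if it has no induced
directed cycle. If we allow induced triangles and nothing else, then every
subframework still has exactly one preferred extension. Yet reasoning
becomes as hard as satisfiability for formulas with at most one solution
(Theorem~\ref{thm:hard}). In particular, the fragment without even cycles
cannot be enlarged to the fragment without \emph{induced} even cycles.
Stable extensions are the kernels of the reversed digraph, so the kernel
problem is hard for this directed analogue of chordal graphs. It is
polynomial for orientations of chordal graphs \citep{PIM20}.

The counting argument adapts a halving technique from learning theory
\citep{ABCH97,AHHM21}. The quasi-polynomial algorithm adapts the branching
method developed for independent sets by \citet{GL20} and \citet{PPR21}.
The hardness proof uses paths with forbidden transitions, in the spirit of
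\citet{Szeider03}.

\section{Preliminaries}

An \emph{argumentation framework} (AF) is a finite digraph $F=(X,A)$. Its
vertices are \emph{arguments}, and $x$ \emph{attacks} $y$, written $x\to y$,
if $(x,y)\in A$. We put $n=|X|$. A \emph{subframework} is always an induced
subdigraph $F[Y]$, and $F-Y$ stands for $F[X\setminus Y]$. Two arguments are
\emph{adjacent} if one attacks the other. The set $N[Y]$ consists of $Y$ and
all arguments adjacent to a member of $Y$. Logarithms have base two.

Paths and cycles are directed. A self-attack is a cycle of length one, and a
mutual attack is a cycle of length two. A path or cycle is \emph{induced} if
there are no further attacks among its arguments. A shortest cycle of a
subframework is induced, and so is a shortest path between two arguments of
an acyclic subframework. Taking every other argument splits an even cycle
into its two \emph{sides}. Two cycles $C,C'$ are \emph{independent} if
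$C\cap N[C']=\emptyset$.

A set $S\subseteq X$ is \emph{conflict-free} if $F[S]$ has no attack. It
\emph{defends} $x$ if it attacks every attacker of~$x$. Its \emph{range}
consists of $S$ and the arguments that $S$ attacks. A conflict-free set is
\begin{itemize}
\item \emph{admissible} ($\adm$) if it defends all its members;
\item \emph{complete} ($\com$) if it is admissible and contains all
  arguments it defends;
\item \emph{preferred} ($\prf$) if it is a maximal admissible set;
\item \emph{semi-stable} ($\sem$) if it is admissible and its range is
  maximal among admissible sets;
\item \emph{stable} ($\stb$) if its range is $X$.
\end{itemize}
We write $\sigma(F)$ for the set of extensions under the semantics $\sigma$.
Given $F$ and an argument $x$, the problem $\CA_\sigma$ asks whether $x$
lies in some member of $\sigma(F)$, and $\SA_\sigma$ asks whether it lies in
all of them.

All ten problems are easy once $\prf(F)$ is listed. Stable and semi-stable
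extensions are preferred and can be selected by their ranges. Credulous
acceptance is the same for $\adm$, $\com$ and $\prf$. The problems
$\SA_\adm$ and $\SA_\com$ are polynomial on all AFs.

\begin{lemma}\label{lem:two}
(a) If $J,J'$ are conflict-free and $F[J\cup J']$ has a cycle, then $F$ has
an induced even cycle with one side in $J$ and the other in $J'$.
(b) If $S,S'$ are distinct preferred extensions, then $F[S\cup S']$ has a
cycle.
\end{lemma}
\begin{proof}
(a) Every attack of $F[J\cup J']$ joins $J\setminus J'$ and $J'\setminus J$.
Take a shortest cycle. (b) The set $S\cup S'$ contains an attack, as
otherwise it would be a larger admissible set. A member of one of the two
sets that attacks the other set is itself attacked by that set. So we can
follow attacks backwards forever.
\end{proof}

We call an AF \emph{triangular} if all its induced cycles have length three.
By Lemma~\ref{lem:two}, every subframework of a triangular AF has exactly
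one preferred extension.

\begin{example}
The AF with attacks $1\to2\to3\to4\to1$ and $1\to3$ has an even cycle, but
its only induced cycle is $1,3,4$. Its preferred extension is $\{2,4\}$.
Since every argument is attacked, propagation from unattacked arguments does
not find it.
\end{example}

\subsection{Fragments}

A class $\CC$ of AFs is \emph{hereditary} if it is closed under isomorphism
and subframeworks. We use the following properties of hereditary classes.
\begin{itemize}
\item $\CC$ is \emph{finitely defined} if it consists of the AFs that have
  no subframework from some finite list.
\item $\CC$ is \emph{rich} if there is an even $\ell$ such that $\CC$
  contains the disjoint union of $j$ cycles of length $\ell$ for every $j$.
  That AF has $2^{n/\ell}$ stable extensions.
\item A \emph{ladder} of length $s$ in a binary relation $E$ consists of
  $x_1,\dots,x_s,y_1,\dots,y_s$ such that $(x_i,y_j)\in E$ for $i<j$ and
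  $(x_i,y_j)\notin E$ for $i>j$. The class $\CC$ is \emph{ladder-free} if
  the ladders in its attack relations have bounded length. Every class that
  excludes some complete bipartite graph as an undirected subgraph is
  ladder-free. Examples are classes of planar AFs and classes of bounded
  degree.
\item A digraph has \emph{$t$-witnesses} if, whenever $Y$ is a strongly
  connected vertex set, any two vertices of $Y$ lie in a strongly connected
  subset of $Y$ of size at most $t$. The class $\CC$ is \emph{local} if
  there is a $t$ such that, for each $F\in\CC$, either $F$ or its symmetric
  closure has $t$-witnesses. This covers classes whose strongly connected
  subframeworks have bounded directed diameter, such as the acyclic AFs. It
  also covers classes whose underlying undirected graphs exclude a fixed
  induced path.
\end{itemize}

\subsection{Backdoors}

A \emph{$\CC$-backdoor} of $F$ is a set $B\subseteq X$ with $F-B\in\CC$, and
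$\dist_\CC(F)$ is the least size of one. A problem is \emph{fixed-parameter
tractable} in a parameter $d$ if it can be solved in time $f(d)n^{O(1)}$ for
a computable $f$. Throughout, $\CC$ is fixed and hidden constants may depend
on it.

\section{Tractability Results}

\begin{theorem}\label{thm:gap}
Let $\CC$ be a hereditary class that is finitely defined or whose induced
even cycles have bounded length. Then either $\CC$ is rich, or every AF $F$
with $\dist_\CC(F)=d$ has at most $2^d n^{O(\log n)}$ preferred extensions.
\end{theorem}

\begin{theorem}\label{thm:ladder}
Let $\CC$ be finitely defined and ladder-free. Then either $\CC$ is rich, or
$\prf(F)$ can be listed in time $2^{O(d)}n^{O(1)}$, where $d=\dist_\CC(F)$.
In the second case $\CA_\sigma$ and $\SA_\sigma$ are fixed-parameter
tractable in $\dist_\CC$ for all five semantics.
\end{theorem}

\begin{theorem}\label{thm:local}
Let $\CC$ be hereditary and local. Then either $\CC$ is rich, or $\prf(F)$
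can be listed in time $2^{O(d)}n^{O(\log^2 n)}$ when a $\CC$-backdoor of
size $d$ is given. In the second case the same bound holds for $\CA_\sigma$
and $\SA_\sigma$ under all five semantics.
\end{theorem}

These are dichotomies for the number of extensions and for listing them. We
do not claim that acceptance is hard on every rich class. We first reduce
the three theorems to the case $d=0$. We then bound the number of
extensions, and finally give the two algorithms.

\subsection{Backdoor Detection and Evaluation}

Suppose that $\CC$ is defined by forbidden AFs with at most $r$ arguments.
We find a smallest backdoor in time $r^d n^{O(1)}$ by the usual search:
locate a forbidden subframework and branch on which of its arguments to
delete.

A family of conflict-free sets \emph{covers} $F$ if every admissible set is
contained in one of its members. The next lemma collects standard ideas. See
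\citet{GL19} for branching of this kind and \citet{BGG05} for the
decomposition in~(c).

\begin{lemma}\label{lem:cover}
Let $F=(X,A)$ be an AF and $B\subseteq X$.
\begin{enumerate}
\item[(a)] If $M$ sets cover $F$, then $|\prf(F)|\le M$, and $\prf(F)$ can
  be computed from them in time $M^2n^{O(1)}$.
\item[(b)] The sets $T\cup T'$, where $T\subseteq B$ is conflict-free and
  $T'\in\prf(F-(B\cup N[T]))$, cover $F$.
\item[(c)] If no attack enters $B$ from outside, it suffices in (b) to take
  $T\in\prf(F[B])$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) A conflict-free set has a largest admissible subset, obtained by
repeatedly removing undefended members. Compute it for each of the $M$ sets.
Every preferred extension is among the results, so $\prf(F)$ consists of the
maximal results.

(b) The sets are conflict-free. Let $S$ be admissible and $T=S\cap B$. Then
$S\setminus B$ avoids $N[T]$. If $y\notin B\cup N[T]$ attacks
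$S\setminus B$, then $y$ is attacked by $S$ but not by $S\cap B$. So
$S\setminus B$ is admissible in $F-(B\cup N[T])$, and it extends to a
preferred extension $T'$ of that AF.

(c) Now $S\cap B$ is admissible in $F[B]$. Extend it to $T\in\prf(F[B])$. A
member of $T$ attacking $S\setminus B$ would be attacked by
$S\cap B\subseteq T$, which is impossible. So $S\setminus B$ again avoids
$N[T]$, and we conclude as in~(b).
\end{proof}

If $B$ is a $\CC$-backdoor of size $d$, then part (b) involves at most $2^d$
subframeworks, all in $\CC$. It therefore suffices to prove the theorems for
$F\in\CC$.

\subsection{Counting Extensions}

\begin{lemma}\label{lem:poor}
Let $\CC$ be hereditary and not rich.
(a) If $\CC$ is finitely defined, then its induced paths and induced cycles
have bounded length.
(b) If its induced even cycles have bounded length, then there is a $k$ such
that no member has $k+1$ pairwise independent induced even cycles.
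\end{lemma}
\begin{proof}
(a) Let the forbidden AFs have at most $r$ arguments. In a disjoint union of
cycles of length $2r$, any set of at most $r$ arguments induces a disjoint
union of paths. This union is a subframework of the path on $2r$ arguments.
If that path belonged to $\CC$, then $\CC$ would be rich. So it does not,
and induced cycles have length at most $2r$.
(b) Otherwise a single length occurs arbitrarily often among pairwise
independent cycles, and $\CC$ is rich.
\end{proof}

Let $\ZZ$ be the family of induced even cycles of $F$, and let $m=|\ZZ|$.
From now on a \emph{side} is a side of a member of $\ZZ$. For
$\YY\subseteq\ZZ$ and $U\subseteq X$, let $\YY_U$ consist of the cycles in
$\YY$ that avoid $N[U]$. Define $\rk(\emptyset)=0$ and, for nonempty $\YY$,
\[
  \rk(\YY)=1+\max_{C\in\YY}\ \min_{U\text{ side of }C}\ \rk(\YY_U).
\]
This is a version of the dimension of \citet{Littlestone88}. It is well
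defined because $C\notin\YY_U$, and by induction it is monotone under
inclusion.

\begin{lemma}\label{lem:rank}
(a) $\rk(\YY\cup\YY')\le\rk(\YY)+\rk(\YY')$.
(b) If $\ZZ$ has no $k+1$ pairwise independent members, then
$\rk(\ZZ)\le k\log(m+1)$.
\end{lemma}
\begin{proof}
(a) Use induction on the right-hand side. Every $C\in\YY$ has a side $U$
with $\rk(\YY_U)<\rk(\YY)$. By induction,
$\rk((\YY\cup\YY')_U)\le\rk(\YY)+\rk(\YY')-1$. The same holds for
$C\in\YY'$.

(b) Let $p(\YY)$ count the pairwise independent subfamilies of $\YY$,
including the empty one. Let $C\in\YY$ have sides $U,U'$. A subfamily of
$\YY_U$ or of $\YY_{U'}$ omits $C$. A pairwise independent subfamily of both
stays pairwise independent when $C$ is added. Hence
$p(\YY)\ge p(\YY_U)+p(\YY_{U'})$, and $p(\YY)\ge2^{\rk(\YY)}$ follows by
induction. Finally, $p(\ZZ)\le(m+1)^k$.
\end{proof}

A \emph{seed} is a conflict-free union of at most $\rk(\ZZ)$ sides. There
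are at most $(2m+1)^{\rk(\ZZ)}$ seeds. For a seed $I$, a set $J$ is
\emph{$I$-safe} if $I\cup J$ is conflict-free and
$\rk(\ZZ_{I\cup U})=\rk(\ZZ_I)$ for every side $U\subseteq J$. Subsets of
$I$-safe sets are $I$-safe.

\begin{lemma}\label{lem:safe}
Every conflict-free set is $I$-safe for some seed $I$. If $J$ and $J'$ are
$I$-safe, then $F[J\cup J']$ is acyclic.
\end{lemma}
\begin{proof}
Given a conflict-free set $S$, start with $I=\emptyset$. As long as adding
some side $U\subseteq S$ to $I$ lowers $\rk(\ZZ_I)$, add it. After at most
$\rk(\ZZ)$ steps, $S$ is $I$-safe.

Suppose that $F[J\cup J']$ has a cycle. By Lemma~\ref{lem:two}(a), some
$C\in\ZZ$ has one side in $J$ and the other in $J'$. No argument of $C$ is
adjacent to a member of $I$. In particular, none lies in $I$, since each has
a neighbor on $C$. Thus $C\in\ZZ_I$. By the definition of rank, a side $U$
of $C$ has $\rk(\ZZ_{I\cup U})<\rk(\ZZ_I)$, a contradiction.
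\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Suppose that $\CC$ is not rich and $F\in\CC$. By Lemmas~\ref{lem:poor}
and~\ref{lem:rank}(b), we have $m=n^{O(1)}$ and $\rk(\ZZ)=O(\log n)$. So
there are $n^{O(\log n)}$ seeds. By Lemmas~\ref{lem:safe}
and~\ref{lem:two}(b), each preferred extension is safe for some seed, and no
two are safe for the same seed.
\end{proof}

\subsection{Ladder-Free Fragments}

In this subsection $\CC$ is finitely defined, ladder-free and not rich, and
$F\in\CC$. By Lemma~\ref{lem:poor}, there is a constant $\ell$ such that all
induced paths and cycles of $F$ have at most $\ell$ arguments.

We use the following result \citep[Lemma~6.7.9]{Hodges93}. A \emph{tree} of
height $H$ in a relation $E$ consists of elements $u_\tau$, for binary
strings $\tau$ of length less than $H$, and elements $v_\pi$, for binary
strings $\pi$ of length $H$. We require $(u_\tau,v_\pi)\in E$ if $\pi$
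begins with $\tau1$, and $(u_\tau,v_\pi)\notin E$ if $\pi$ begins with
$\tau0$. \emph{For every $s$ there is an $H$ such that a relation with a
tree of height $H$ has a ladder of length~$s$.}

\begin{lemma}\label{lem:const}
$\rk(\ZZ)$ is bounded by a constant that depends only on $\CC$.
\end{lemma}
\begin{proof}
Let $E$ relate a side $U$ to a cycle $C\in\ZZ$ if $C$ meets $N[U]$.
Equivalently, some argument of $U$ is adjacent to some argument of $C$.
Consider a ladder $U_1,U_2,\dots,C_1,C_2,\dots$ in $E$, and number the
arguments within each of these sets. Color each pair $i<j$ by the two
positions and the direction of one attack between $U_i$ and $C_j$. There are
at most $2\ell^2$ colors. For $i>j$ there is no attack between $U_i$ and
$C_j$. Hence a large monochromatic set of indices gives a long ladder in the
attack relation, after reversing the order if necessary. By Ramsey's
theorem, the ladders in $E$ have bounded length. So there is a constant $H$
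such that $E$ has no tree of height~$H$.

Put $R_0=0$ and $R_k=H(R_{k-1}+1)$. We show by induction on $k$ that a
subfamily of $\ZZ$ without $k+1$ pairwise independent members has rank at
most $R_k$. Together with Lemma~\ref{lem:poor}(b), this proves the lemma.
The case $k=0$ is clear.

Suppose that such a family has rank greater than $R_k$. Starting with this
family at the empty string, we construct nested subfamilies $\YY^\tau$ with
\[
  \rk(\YY^\tau)>(H-|\tau|)(R_{k-1}+1).
\]
Let $\YY=\YY^\tau$ with $|\tau|<H$. Choose $C\in\YY$ with sides $U,U'$ such
that both $\YY_U$ and $\YY_{U'}$ have rank at least $\rk(\YY)-1$. Set
\[
  u_\tau=U,\qquad \YY^{\tau0}=\YY_U,\qquad
  \YY^{\tau1}=\YY_{U'}\setminus\YY_U .
\]
The cycles in $\YY_U\cap\YY_{U'}$ are independent of $C$, so that family has
rank at most $R_{k-1}$. By Lemma~\ref{lem:rank}(a), both new families have
the required rank. For $|\pi|=H$ the family $\YY^\pi$ has positive rank, so
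we can choose $v_\pi\in\YY^\pi$. This is a tree of height $H$ in $E$, a
contradiction.
\end{proof}

The next lemma follows the Ramsey argument of \citet{GRS82}.

\begin{lemma}\label{lem:path}
There is a constant $L$ such that no acyclic subframework of $F$ contains a
path with $L$ arguments.
\end{lemma}
\begin{proof}
Let $v_1\to\dots\to v_L$ be a path in an acyclic subframework. For $i<j$,
fix a shortest path $Q_{ij}$ from $v_i$ to $v_j$ within
$\{v_i,\dots,v_j\}$. It is induced, so it has at most $\ell$ arguments.
Color each quadruple $i<j<i'<j'$ by some pair $(a,b)$ such that the $a$-th
argument of $Q_{ij}$ attacks the $b$-th argument of $Q_{i'j'}$, or by $0$ if
there is none. For every $M$, if $L$ is large enough, Ramsey's theorem gives
a monochromatic set $i_1<\dots<i_M$.

Suppose that its color is $(a,b)$. Consider the paths
$Q_{i_1i_2},Q_{i_3i_4},\dots$, omitting the first and the last. Their $a$-th
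and $b$-th arguments form a ladder, because acyclicity excludes attacks from
later paths to earlier ones. Suppose that the color is $0$. Then in the
sequence $Q_{i_1i_2},Q_{i_2i_3},\dots$ no attack skips a path. A shortest
path from $v_{i_1}$ to $v_{i_M}$ in their union is induced and has at least
$M-1$ arguments. Both cases are impossible for large $M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ladder}]
We can list $\ZZ$ in polynomial time. By Lemma~\ref{lem:const}, there are
polynomially many seeds, and ranks can be computed by a recursion of
constant depth. So safety can be tested in polynomial time.

Fix a seed $I$. For an $I$-safe set $J$ and $x\in J$, call $(J,x,0)$
\emph{good}. Call $(J,x,i+1)$ good if every attacker of $x$ has an attacker
$x'$ such that $J\cup\{x'\}$ is $I$-safe and $(J\cup\{x'\},x',i)$ is good.
With $L$ from Lemma~\ref{lem:path}, let
\[
  M_I=\{\,x : \{x\}\text{ is $I$-safe and }(\{x\},x,L)\text{ is good}\,\}.
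\]
This set is computable in polynomial time. It contains every $I$-safe
admissible set $S$, because $x'$ can always be chosen in $S$.

We claim that $M_I$ is conflict-free. Suppose that $x_0,y_0\in M_I$ and
$y_0\to x_0$. The good triple of $x_0$ answers the attacker $y_0$ with some
$x_1\to y_0$. The good triple of $y_0$ answers $x_1$ with some $y_1\to x_1$.
Continuing alternately, we obtain a walk
\[
  y_L\to x_L\to\dots\to y_1\to x_1\to y_0\to x_0
\]
in which $\{x_0,\dots,x_L\}$ and $\{y_0,\dots,y_L\}$ are both $I$-safe. By
Lemma~\ref{lem:safe}, their union induces an acyclic AF. So the walk is a
path, contrary to Lemma~\ref{lem:path}.

By Lemma~\ref{lem:safe} the sets $M_I$ cover $F$, and
Lemma~\ref{lem:cover}(a) completes the proof.
\end{proof}

\subsection{Local Fragments}

Let $D$ be either $F$ or its symmetric closure, and suppose that $D$ has
$t$-witnesses, where $t\ge2$. Adjacency is the same in $D$ and in $F$.

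\begin{lemma}\label{lem:sep}
For every $Z\subseteq X$ there is a set $P\subseteq Z$ with $|P|\le t^2$
such that each strong component of $D[Z\setminus N[P]]$ has at most $|Z|/2$
vertices.
\end{lemma}
\begin{proof}
Otherwise every such $P$ leaves a unique strong component $K(P)$ with more
than $|Z|/2$ vertices. Note that $K(P')\subseteq K(P)$ if $P\subseteq P'$.
Choose $x_0\in K(\emptyset)$ and put $W_0=\{x_0\}$. Write
$P_i=W_0\cup\dots\cup W_i$ and $P_{-1}=\emptyset$. For $i=1,\dots,t$, choose
$x_i\in K(P_{i-1})$ and a strongly connected set $W_i\subseteq K(P_{i-2})$
of size at most $t$ that contains $x_{i-1}$ and $x_i$. This is possible
since $|P_{t-1}|\le t^2$.

The set $P_t$ is strongly connected. Let the level of a vertex of $P_t$ be
the least $i$ such that it lies in $W_i$. Since $W_i$ avoids $N[P_{i-2}]$,
the levels of adjacent vertices differ by at most one. The vertices $x_0$
and $x_t$ have levels $0$ and $t$. So every strongly connected subset of
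$P_t$ containing both has more than $t$ vertices, a contradiction.
\end{proof}

\begin{lemma}\label{lem:branch}
If every subframework of $F$ has at most $h$ preferred extensions, then, for
fixed $t$, the set $\prf(F)$ can be listed in time
$n^{O(\log^2n)}h^{O(\log n)}$.
\end{lemma}
\begin{proof}
We describe a \emph{phase}, which computes $\prf(F[Y])$ for a set $Y$ of
size $s\ge2$ using phases for sets of size at most $3s/4$. Sets of size at
most one are handled directly. The phase recurses on subsets $Z\subseteq Y$,
starting with $Z=Y$.

\emph{Case 1: all strong components of $D[Z]$ have at most $3s/4$ vertices.}
Order them so that no attack goes from a later component to an earlier one.
Add the components one at a time, using Lemma~\ref{lem:cover}(a) and~(c)
with $B$ the union of the earlier ones. This takes at most $sh$ phases on
subsets of single components.

\emph{Case 2: some strong component $K$ is larger.} For distinct $x,y\in Y$,
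let $b_Z(x,y)$ be the number of strongly connected subsets of $Z$ of size at
most $t$ that contain $x$ and $y$. Put
\[
  \Phi(Z)=\sum_{\{x,y\}\subseteq Y}\log\bigl(1+b_Z(x,y)\bigr).
\]
The function $\Phi$ is monotone, and $0\le\Phi\le ts^2\log s$. Choose
$v\in Z$ minimizing $\Phi(Z\setminus N[v])$. Recurse on $Z\setminus\{v\}$
and on $Z\setminus N[v]$, and combine the results by
Lemma~\ref{lem:cover}(a) and~(b) with $B=\{v\}$.

To bound the recursion, take $P$ from Lemma~\ref{lem:sep}. For each
$x\in K$, at least $s/4$ other vertices of $K$ share no strong component of
$D[Z\setminus N[P]]$ with $x$. This gives at least $3s^2/32$ pairs. For each
of them, $b=b_Z(x,y)\ge1$ and all $b$ sets meet $N[P]$. So some $u\in P$ has
the property that $N[u]$ meets at least $b/t^2\ge(1+b)/(2t^2)$ of these
sets. Deleting $N[u]$ lowers the term of this pair by at least $1/(2t^2)$.
One vertex $u$ serves at least a $1/t^2$ fraction of the pairs. Therefore
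\[
  \Phi(Z\setminus N[v])\le\Phi(Z)-\frac{3s^2}{64t^4}.
\]
A branch of the recursion thus has at most $s$ steps, of which only
$O(\log s)$ are of the second kind. The recursion tree has $s^{O(\log s)}$
nodes.

Hence a phase starts at most $n^{O(\log n)}h$ smaller phases and otherwise
takes time $n^{O(\log n)}h^{O(1)}$. Phases are nested to depth $O(\log n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Let $F\in\CC$. Applying the witness property to two opposite arguments of an
induced cycle shows that the cycle has length less than $2t$. If $\CC$ is
not rich, Theorem~\ref{thm:gap} lets us take $h=n^{O(\log n)}$ in
Lemma~\ref{lem:branch}. The procedure of that lemma is correct for either
choice of $D$, since witnesses are used only to bound its running time. So
we run both choices in parallel.
\end{proof}

\section{Hardness Results}

The triangular AFs form a hereditary class with one preferred extension per
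framework and with only short induced cycles. Bounding the degree also makes
the class ladder-free. The next theorem therefore shows, under its
complexity assumptions, that Theorems~\ref{thm:ladder} and~\ref{thm:local}
do not extend to all hereditary classes with few extensions.

\begin{theorem}\label{thm:hard}
Consider the following problems: the existence of a stable extension,
$\CA_\sigma$ for $\sigma\in\{\adm,\com,\prf,\sem,\stb\}$, and $\SA_\sigma$
for $\sigma\in\{\prf,\sem,\stb\}$. If one of them has a polynomial-time
algorithm that is correct on all triangular AFs of maximum degree at most
nine, then $\mathrm{NP}=\mathrm{RP}$. A quasi-polynomial algorithm would put
$\mathrm{NP}$ in randomized quasi-polynomial time.
\end{theorem}

The degree counts both incoming and outgoing attacks. The algorithm may
behave arbitrarily on other inputs. The hardness is thus separate from that
of recognizing triangular digraphs, which is coNP-complete \citep{CHMS22}.

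\citet{VV86} gave a randomized polynomial-time reduction, with one-sided
error, from satisfiability to satisfiability of formulas promised to have at
most one satisfying assignment. The standard translation to clauses of one
to three literals preserves the number of satisfying assignments. So the
theorem follows from the next proposition. We ask about the argument $q'$
for $\SA_\stb$, and about $q$ for the other acceptance problems.

\begin{proposition}\label{prop:red}
From a 3-CNF formula $\varphi$ one can construct in polynomial time an AF
$F_\varphi$ of maximum degree at most nine, with an attack $q'\to q$, such
that:
\begin{enumerate}
\item[(i)] if $\varphi$ is satisfiable, then $q$ lies in a stable extension;
\item[(ii)] if $\varphi$ is unsatisfiable, then there is no stable extension
  and $q$ lies in no admissible set;
\item[(iii)] if $\varphi$ has at most one satisfying assignment, then
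  $F_\varphi$ is triangular.
\end{enumerate}
\end{proposition}

The usual reductions choose the value of a variable with a mutual attack. We
stretch this cycle into a long ring. An induced cycle can go around the ring
only by spelling out two satisfying assignments that differ on the variable.
Triangles stop induced cycles from using any other attacks.

\subsection{The Construction}

For each literal $\lambda$ we build a \emph{test} $T_\lambda$ for the
formula $\varphi\wedge\lambda$. The test has one \emph{stage} for each
variable and one for each clause of this formula, numbered $1,\dots,M$. It
has \emph{junctions} $j_0,\dots,j_M$, and a \emph{crossing} for each
occurrence of a literal in a clause. Junctions and crossings are arguments,
and different tests share no arguments.

\emph{Lanes.} Each stage consists of lanes, and each lane carries a literal.
A lane is a path
\[
  p_0\to z_1\to p_1\to\dots\to z_r\to p_r\qquad(r\ge0),
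\]
where $z_1,\dots,z_r$ are crossings and $p_0,\dots,p_r$ are new arguments,
called its \emph{posts}. For a lane in stage $i$ we add the attacks
$j_{i-1}\to p_0$ and $p_r\to j_i$. So every post has a \emph{predecessor}
and a \emph{successor}, each of which is a junction or a crossing.
\begin{itemize}
\item The stage of a clause has one lane for each literal $\mu$ in the
  clause. This lane carries $\mu$, and its only crossing is the one for this
  occurrence of $\mu$.
\item The stage of a variable $x$ has one lane for each
  $\mu\in\{x,\neg x\}$. This lane carries $\mu$ and passes, in any order,
  through the crossings of all occurrences of $\neg\mu$.
\end{itemize}
Every crossing lies on exactly two lanes, a clause lane and a variable lane,
and they carry complementary literals. We shall use the following fact.
\begin{quote}
$(*)$ If one lane can be chosen from each stage of $T_\lambda$ so that the
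chosen lanes are disjoint, then $\varphi\wedge\lambda$ is satisfiable.
\end{quote}
Indeed, the chosen variable lanes define an assignment. A chosen clause lane
carrying $\mu$ meets the variable lane carrying $\neg\mu$, so this
assignment makes $\mu$ true.

\emph{Guards.} Every post $p$ receives one more attacker, its \emph{guard}
$g(p)$; see Fig.~\ref{fig:guards}.
\begin{itemize}
\item If the successor of $p$ is a crossing $z$, then $g(p)$ is the post
  that follows $z$ on the other lane through~$z$.
\item If the successor of $p$ is a junction, then $g(p)$ is a new argument,
  the \emph{control} of the lane. This junction attacks the control.
\end{itemize}
In both cases $g(p)$, $p$ and the successor of $p$ form a cycle, which we
call a \emph{guard triangle}. We call $g(p)\to p$ a \emph{guard attack}.

\begin{figure}[t]
\centering\small
\begin{tikzpicture}[>=stealth,
  a/.style={circle,draw,minimum size=6mm,inner sep=0pt}]
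  \node[a] (p) at (0,0.8) {$p$};
  \node[a] (pp) at (0,-0.8) {$p'$};
  \node[a,fill=lightgray] (z) at (1.5,0) {$z$};
  \node[a,label=right:{$g(p)$}] (g) at (3,0.8) {};
  \node[a,label=right:{$g(p')$}] (gg) at (3,-0.8) {};
  \draw[->,very thick] (p)--(z); \draw[->,very thick] (z)--(gg);
  \draw[->] (pp)--(z); \draw[->] (z)--(g);
  \draw[->,dashed] (g)--(p); \draw[->,dashed] (gg)--(pp);
  \node[a] (e) at (7,0.8) {$p_r$};
  \node[a,fill=lightgray] (j) at (9.4,0.8) {$j_i$};
  \node[a,label=right:control] (c) at (8.2,-0.8) {};
  \node[a,label=above:signal] (s) at (6.2,-0.8) {};
  \draw[->] (e)--(j); \draw[->] (j)--(c);
  \draw[->,dashed] (c)--(e); \draw[->] (s)--(c);
\end{tikzpicture}
\caption{Left: two lanes, one thick and one thin, at a crossing $z$. Right:
the end of a lane. Guard attacks are dashed.}
\label{fig:guards}
\end{figure}

\emph{Connections.} Let $e_\lambda$ be the last junction of $T_\lambda$. It
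attacks the first junction of $T_{\neg\lambda}$, so the two tests of a
variable form a ring. For each literal $\mu$ we attach a path of new
arguments that starts at $e_{\neg\mu}$. For every lane carrying $\mu$, in
any test, we choose a separate argument at positive even distance from
$e_{\neg\mu}$ along this path. It is the \emph{signal} of the lane and
attacks the lane's control. Finally, we fix a variable $x_1$ and add new
arguments $q',q$ with the attacks $e_{x_1}\to q'$, $e_{\neg x_1}\to q'$ and
$q'\to q$.

A junction has at most three attackers, and it attacks at most three
controls and at most three other arguments. All remaining arguments have
degree at most four.

\subsection{Correctness}

\begin{proof}[Proof of Proposition~\ref{prop:red}]
(i) Fix a satisfying assignment. Let $S$ consist of the following arguments.
\begin{itemize}
\item In each $T_\lambda$ with $\lambda$ false: all junctions and crossings.
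\item In each $T_\lambda$ with $\lambda$ true: the posts of the lanes
  carrying true literals, and the controls of the lanes carrying false
  literals.
\item On each attached path: the new arguments whose predecessor on the path
  is not in $S$.
\item The argument $q$.
\end{itemize}
Then $e_{\neg\mu}\in S$ exactly when $\mu$ is true. So the signal of a lane
is in $S$ exactly when its literal is true. We check that an argument is
attacked by $S$ if and only if it is outside $S$. This is clear on the
attached paths and for $q'$ and $q$.

Let $\lambda$ be false. The junctions and crossings of $T_\lambda$ are
attacked only by its posts and by $e_{\neg\lambda}$, and none of these is in
$S$. Every post is attacked by its predecessor, and every control by a
junction.

Let $\lambda$ be true. The first junction is attacked by
$e_{\neg\lambda}\in S$. Every stage has a true lane and every crossing lies
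on one, so $S$ attacks all other junctions and all crossings. The guard of a
post is either the control of its lane or a post of a lane with the
complementary literal. So the guard is in $S$ exactly when the post is not,
and the predecessor is never in $S$. Likewise, the signal of a lane is in
$S$ exactly when its control is not, and the junction attacking the control
is never in $S$. Hence $S$ is stable.

\smallskip
(ii) Let $S$ be admissible. We prove two claims for each literal $\lambda$.

\emph{If $S$ attacks $e_\lambda$, then $\varphi$ is satisfiable.} Suppose
that $S$ attacks a junction $j_i$ of $T_\lambda$ with $i\ge1$. Then $S$
contains the last post of some lane in stage $i$. Whenever $S$ contains a
post $u$, it attacks the predecessor of $u$. If this predecessor is a
crossing, then its attacker on the other lane is attacked by $u$. So $S$
contains the previous post of the lane of $u$. Thus $S$ contains all posts
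of the lane and attacks $j_{i-1}$. By downward induction, every stage has a
lane with all its posts in $S$. These lanes are disjoint, because two lanes
with a common crossing are joined by a guard attack. Now apply~$(*)$.

\emph{If $e_\lambda\in S$, then $S$ attacks $e_{\neg\lambda}$.} Suppose that
$S$ contains the successor of a post $p$. Then $S$ attacks $p$. The
successor attacks $g(p)$, so $g(p)\notin S$, and $S$ contains the
predecessor of $p$. Going backwards through $T_\lambda$, we find that $S$
contains its first junction. To defend that junction, $S$ attacks
$e_{\neg\lambda}$.

An admissible set containing $q$ contains $e_{x_1}$ or $e_{\neg x_1}$. A
stable extension contains or attacks $e_{x_1}$. In either case the claims
show that $\varphi$ is satisfiable.

\smallskip
(iii) Let $C$ be an induced cycle other than a guard triangle. Then $C$ does
not contain all three arguments of any guard triangle.

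We first show that $C$ uses no guard attack. Suppose that it uses
$g(p)\to p$. It cannot continue to the successor of $p$. Any other attack
leaving a post is a guard attack, so the next attack of $C$ is again a guard
attack. Hence $C$ consists of guard attacks only. Controls receive no guard
attacks, so all arguments of $C$ are posts. Every guard attack between posts
involves a post of a clause lane. But the first post of a clause lane guards
nothing, and the second is guarded by a control. Neither can lie on $C$, a
contradiction.

It follows that $C$ contains no control. It then contains no new argument of
an attached path, since these lead only to controls. It clearly avoids $q$
and $q'$.

If $C$ enters a crossing from a post $p$, it leaves along the same lane,
because the other exit is $g(p)$ and would complete a guard triangle. So $C$
runs along whole lanes from each junction to the next. It must therefore go
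around the ring of some variable $x$ and use a lane in every stage of $T_x$
and of $T_{\neg x}$. A cycle repeats no argument, so these lanes are
disjoint. By~$(*)$, both $\varphi\wedge x$ and $\varphi\wedge\neg x$ are
satisfiable. Thus $\varphi$ has at least two satisfying assignments.
\end{proof}

For stable extensions this determines the complexity exactly. The stable
extensions of an AF are the models of a formula of polynomial size, and a
triangular AF has at most one. So the existence of a stable extension in
triangular AFs and satisfiability of formulas with at most one solution are
equivalent promise problems under deterministic polynomial-time reductions.

\section{Comparison with other Parameters}

Acceptance is also fixed-parameter tractable in treewidth \citep{Dunne07}
and in clique-width \citep{DSW10}. The two propositions below show that
these parameters and our distances can be incomparable.

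\begin{proposition}
There is a finitely defined, ladder-free class that is not rich and has
unbounded treewidth, unbounded clique-width, and unbounded distance from
each of the four fragments studied by \citet{OS11}. The same holds for some
hereditary local class that is not rich.
\end{proposition}
\begin{proof}
Take the AFs of maximum degree at most four that have no self-attack, no
mutual attack and no induced path on three arguments. This class is finitely
defined and ladder-free. It has no induced even cycles, so it is not rich.
Orient the $j\times j$ grid from one color class to the other, and add $j$
disjoint copies of the strongly connected tournament on four vertices. The
resulting AF is in the class. The grid forces large treewidth and
clique-width. Each tournament contains a cycle of length four, a triangle
and a one-way attack, so all four distances are at least $j$. These AFs and
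their subframeworks have $4$-witnesses, which gives the local class.
\end{proof}

\begin{proposition}
If $\CC$ is hereditary and not rich, then $\dist_\CC$ is unbounded on a
class of AFs of bounded treewidth and clique-width.
\end{proposition}
\begin{proof}
For some $j_0$, the union of $j_0$ disjoint mutual attacks is not in $\CC$.
So the union of $j$ disjoint mutual attacks has distance greater than
$j-j_0$ from $\CC$.
\end{proof}

\section{Conclusion}

In finitely defined fragments, disjoint copies of an even cycle are the only
source of more than quasi-polynomially many preferred extensions. When they
are excluded, finitely defined ladder-free fragments admit a fixed-parameter
augmentation, and local fragments admit a quasi-polynomial one for a given
backdoor. The triangular AFs show that some such structural condition is
needed. A bound on the number of preferred extensions, even the bound one
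for every subframework, does not make a fragment tractable unless
$\mathrm{NP}=\mathrm{RP}$.

We leave three questions open. Can the bound $n^{O(\log n)}$ in
Theorem~\ref{thm:gap} be made polynomial? Is acceptance quasi-polynomial on
every finitely defined class that is not rich? Does a hereditary class with
few \emph{complete} extensions have to be tractable? Our reduction does not
decide the last question, because it bounds only the number of preferred
extensions of the subframeworks.

\end{document}
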